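\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\MN}{\mathcal{MN}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convst}{\xrightarrow{\rm st}}
\allowdisplaybreaks

\title{\textbf{Multi-Scale Inference of the Leverage Effect:\\
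A Short Proof and a Correction of the Limit Theorems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Chen and Wang state four stable central limit theorems for their
subsampled (SALE) and multi-scale (MSLE) estimators of the leverage effect.
This paper gives a short derivation of all four limit laws, for the same
estimators and under the same hypotheses. One telescoping identity and three
elementary lemmas replace the big blocks, the grid combinatorics and the
case-by-case moment calculations. The statements cannot be proved exactly as
printed. One variance component needs a correction that the authors have since
made. In addition, the main theorem, on MSLE under noise, omits an interaction
between squared noise and price increments. We identify this term and prove the
corrected theorem, allowing $q$-dependent noise. Under Gaussian noise, MSLE
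diverges at the recommended tuning, and the best rate in the theorem becomes
$n^{-1/12}$ in place of $n^{-1/9}$.
\end{abstract}

\section{Introduction}

Volatility tends to rise when prices fall \citep{black,christie}. In
high-frequency econometrics, this leverage effect is measured by the quadratic
covariation of the log-price and its spot variance. Neither process is observed:
the variance is latent, and prices carry microstructure noise. \citet{wm} and
\citet{aflwy} multiply returns by changes in estimated spot variance, and handle
the noise by pre-averaging. \citet{xcw}, hereafter XCW, instead follow
\citet{zma} and \citet{zhang} and average over subsamples and scales. Their
main result, Theorem~4, is a stable central limit theorem for the Multi-Scale
Leverage Effect (MSLE) estimator under noise. Their Theorems~1--3 treat the
Subsampling-and-Averaging Leverage Effect (SALE) estimator and the noise-free
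case. The proofs pass through five propositions and nine lemmas.

In this paper, we obtain all four limits from two observations. First, without
noise the estimation error is, apart from an edge term, exactly a sum of
iterated It\^o integrals with deterministic kernels. The kernels are built from
triangular functions, so one elementary integral gives the covariances between
scales, and no blocking is needed. Second, after the order of summation is
exchanged, the estimator telescopes into terms that each involve at most six
observations. The noise then enters through products of at most three
independent centered factors, and one inequality bounds all remainders.

The argument shows that two corrections are necessary. The first concerns the
volatility component of the variance. It is due to the authors, whose revision
\citep{xcw2} has the correct expression for the balanced window size. The second
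concerns a term that is negligible at each scale but is not reduced by averaging
over scales. XCW compute its single-scale variance as a finite-sample
adjustment, and note that such adjustments are dependent across scales, but leave
it out of their Theorem~4. The revision recognizes that squared noise is common
to many scales, and removes it by changing the estimator. To our knowledge, the
limit law of the original MSLE estimator is new. We do not treat the modified
estimators. We have not seen the supplement of the revision, so our comparison
of proofs is with XCW.

The probabilistic tools are classical. Writing a discretization error as a
continuous martingale goes back to \citet{rootzen} and \citet{jp}; see
\citet{smz} for a related limit theorem with an application to leverage. We
remove the drift as in \citet{mz}. We quote two general central limit theorems:
that of \citet{jacod} for martingales, whose discrete version XCW also use, and
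that of \citet{janson} for dependency graphs. No result on leverage or
volatility estimation is assumed.

Section~\ref{sec:method} gives the model, the estimators and the telescoping
identity. Section~\ref{sec:results} states the theorems, numbered as in XCW.
Section~\ref{sec:practical} compares them with the printed statements. The
proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Settings}

We observe $Y_i=X_{t_i}+\eps_i$ at $t_i=i\Delta_n$, $0\le i\le n$, where
$\Delta_n=T/n$.

\begin{assumption}[Underlying processes]\label{ass:process}
On $(\Omega,\F,(\F_t)_{t\ge0},\mathbb P)$,
\[
\ud X_t=\mu_t\ud t+\sigma_t\ud W_t,\qquad
\ud\sigma_t=\mu'_t\ud t+f_t\ud W_t+g_t\ud B_t,
\]
where $W,B$ are independent Brownian motions, $\mu,\mu',f,g$ are adapted,
c\`adl\`ag and locally bounded, and the paths of $V=\sigma^2$ are bounded away
from zero.
\end{assumption}

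\begin{assumption}[Noise]\label{ass:noise}
The sequence $(\eps_i)$ is independent of $\F$, centered, identically
distributed and $q$-dependent. Its moments $\nu_p=\E\eps_i^p$ satisfy
$\nu_4<\infty$. With $\eta_i=\eps_i^2-\nu_2$, the covariances
\[
\gamma_2(j)=\E[\eps_i\eps_{i+j}],\qquad
\gamma_3(j)=\E[\eps_i\eta_{i+j}],\qquad
\gamma_4(j)=\E[\eta_i\eta_{i+j}]
\]
do not depend on $i$.
\end{assumption}

As usual, $q$-dependence means that subfamilies whose index sets are more than
$q$ apart are independent; $q=0$ is independent noise. XCW also require $f$ and
$g$ to be It\^o processes, which we do not need. The target is
$L_T=\langle X,V\rangle_T$. The limits involve
\begin{gather*}
Q_T=\int_0^T4\sigma_t^4(2f_t^2+g_t^2)\ud t,\qquad
\Psi=\sum_{|j|\le q}\gamma_4(j),\\
\Phi=\sum_{|j|\le q}\bigl\{8\gamma_2(j)\gamma_4(j)
+8\gamma_3(j)\gamma_3(-j)+24\gamma_2(j)^3\bigr\}.
\end{gather*}

\subsection{Estimators and a Telescoping Identity}

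Fix $\beta>0$ and $b\in(0,1)$. For an integer scale $H$, the window size, the
return length and the window length are
\[
k_H=\lfloor\beta\lfloor n/H\rfloor^b\rfloor,\qquad h_H=H\Delta_n,\qquad
\ell_H=k_Hh_H.
\]
Let $I_H=\{(k_H+1)H,\dots,n-(k_H+2)H\}$ and $\Delta_HZ_i=Z_{i+H}-Z_i$. The SALE
statistic of a sequence $Z$ is
\begin{equation}\label{eq:sale}
S_H(Z)=\frac1{H\ell_H}\sum_{i\in I_H}\Delta_HZ_i\sum_{j=2}^{k_H+1}
\bigl\{(\Delta_HZ_{i+jH})^2-(\Delta_HZ_{i-jH})^2\bigr\}.
\end{equation}
Given a set $\Hs$ of scales and deterministic weights with $\sum_Hw_H=1$, the
noise-free and noisy estimators are
\[
\widetilde L_n=\sum_{H\in\Hs}w_HS_H(X),\qquad
\widehat L_n=\sum_{H\in\Hs}w_HS_H(Y),
\]
where $X$ stands for the sequence $(X_{t_i})$. One scale gives SALE, and several
give MSLE.

The $i$th return and its two windows occupy the intervals
\[
J_i=(t_i,\,t_i+h_H],\quad J_i^-=(t_i-h_H-\ell_H,\,t_i-h_H],\quad
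J_i^+=(t_i+2h_H,\,t_i+2h_H+\ell_H],
\]
whose dependence on $H$ is suppressed.

\begin{proposition}\label{prop:telescope}
For any sequences $Z$, $y$ and any constant $\nu$,
\begin{equation}\label{eq:telescope}
\sum_{i\in I_H}\Delta_HZ_i\sum_{j=2}^{k_H+1}(y_{i+jH}-y_{i-jH})
=\sum_{i=0}^{n-H}(y_i-\nu)\,\Gamma_HZ_i.
\end{equation}
Here $\Gamma_HZ_i$ is the increment of $Z$ over an interval
$\bar J_i^-\subset J_i^-$ minus its increment over an interval
$\bar J_i^+\subset J_i^+$. These intervals are deterministic, possibly empty,
and their endpoints have indices congruent to $i$ modulo $H$. If
$(2k_H+2)H\le i\le n-(2k_H+3)H$, then $\bar J_i^\pm=J_i^\pm$, so that
\begin{equation}\label{eq:bulk}
\Gamma_HZ_i=Z_{i-H}+Z_{i+2H}-Z_{i-(k_H+1)H}-Z_{i+(k_H+2)H}.
\end{equation}
\end{proposition}

\section{Main Results}\label{sec:results}

We write $Z_n\convst\MN(0,\Sigma)$ for $\F$-stable convergence to a mixed normal
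law: $\E[\Xi e^{\iu\lambda Z_n}]\to\E[\Xi e^{-\lambda^2\Sigma/2}]$ for all real
$\lambda$ and bounded $\F$-measurable $\Xi$. XCW express such a limit as an
integral against an independent Brownian motion.

\begin{assumption}[Scales and weights]\label{ass:scales}
One of the following holds.
\begin{enumerate}
\item[(F)] $\Hs=\{H\}$ with $H$ fixed. In this case put $a=0$ and $\alpha=H$.
\item[(S)] $\Hs=\{\lfloor\alpha n^a\rfloor\}$ with $\alpha>0$ and $a\in(0,1)$.
\item[(M)] $\Hs=\{m_n+1,\dots,H_*\}$, where $H_*/n^a\to\alpha>0$ and
$m_n/H_*\to c$, with $a,c\in(0,1)$. For a continuous function $\phi$ on $[0,1]$,
$\max_{H\in\Hs}|H_*w_H-\phi(H/H_*)|\to0$.
\end{enumerate}
\end{assumption}

Cases (F) and (S) are Assumption~3 of XCW. Case (M) contains their Assumptions~4
and~5, with $\phi$ extended continuously below $c$. The weights may be negative.

Each source of error has a variance $n^{-r_j}\Sigma_j$, and the largest ones
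determine the limit. Accordingly, for a set $\J$ of indices, we say that an
estimator $L_n$ \emph{satisfies} $\mathrm{CLT}(\J)$ if
\[
n^{r/2}(L_n-L_T)\convst
\MN\Bigl(0,\sum_{j\in\J}\Sigma_j1_{\{r_j=r\}}\Bigr),
\qquad r=\min_{j\in\J}r_j.
\]
The exponents for price variation and volatility variation are always
\[
r_1=(1-a)b,\qquad r_2=(1-a)(1-b).
\]

\subsection{Central Limit Theorems for SALE}

\begin{theorem}\label{thm:1}
Under Assumption~\ref{ass:process} and \textup{(S)}, $\widetilde L_n$ satisfies
$\mathrm{CLT}(\{1,2\})$ with
\[
\Sigma_1=\frac83\,\frac{\alpha^b}{\beta}\int_0^T\sigma_t^6\ud t,\qquad
\Sigma_2=\frac23\,\alpha^{1-b}\beta T\,Q_T.
\]
Under \textup{(F)}, the same holds with $\frac83$ replaced by
$\frac83+\frac4{3H^2}$.
\end{theorem}

\begin{theorem}\label{thm:2}
Under Assumptions~\ref{ass:process}, \ref{ass:noise} and \textup{(S)}, suppose
that $r_3=4a+2b-2ab-3>0$. Then $\widehat L_n$ satisfies
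$\mathrm{CLT}(\{1,2,3\})$, with $\Sigma_1,\Sigma_2$ from Theorem~\ref{thm:1} and
\[
\Sigma_3=\frac{\Phi}{\alpha^{4-2b}\beta^2T^2}.
\]
\end{theorem}

\subsection{Central Limit Theorems for MSLE}

The covariances between scales are governed by the overlap of two triangles,
\begin{equation}\label{eq:chi}
\chi(x,y)=\int_0^\infty\Bigl(1-\frac sx\Bigr)_+\Bigl(1-\frac sy\Bigr)_+\ud s,
\qquad\text{which equals}\quad\frac y2-\frac{y^2}{6x}\quad\text{for }y\le x.
\end{equation}
The weighted average of a function $F$ over pairs of scales is denoted by
\[
\Av[F]=2\int_c^1\!\int_c^xF(x,y)\,\phi(x)\phi(y)\ud y\ud x.
\]

\begin{theorem}\label{thm:3}
Under Assumption~\ref{ass:process} and \textup{(M)}, $\widetilde L_n$ satisfies
$\mathrm{CLT}(\{1,2\})$ with
\[
\Sigma_1=\frac{8\alpha^b}{\beta}\Av\bigl[x^{b-1}\chi(x,y)\bigr]
\int_0^T\sigma_t^6\ud t,\qquad
\Sigma_2=2\alpha^{1-b}\beta T\Av\bigl[\chi(x^{1-b},y^{1-b})\bigr]\,Q_T.
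\]
\end{theorem}

\begin{theorem}\label{thm:4}
Under Assumptions~\ref{ass:process}, \ref{ass:noise} and \textup{(M)}, suppose
that $r_3=5a+2b-2ab-3>0$. Take $\Sigma_1,\Sigma_2$ from Theorem~\ref{thm:3}.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\widehat L_n$ satisfies $\mathrm{CLT}(\{1,2,4\})$ with
\[
r_4=3a+b-ab-2,\qquad
\Sigma_4=\frac{8\Psi}{\alpha^{3-b}\beta T^2}\Av\bigl[x^{b-2}y^{-1}\bigr]
\int_0^T\sigma_t^2\ud t.
\]
\item If $q=0$ and $\nu_4=\nu_2^2$, then $\widehat L_n$ satisfies
$\mathrm{CLT}(\{1,2,3\})$ with
\[
\Sigma_3=\frac{24\nu_2^3}{\alpha^{5-2b}\beta^2T^2}
\int_c^1\phi(x)^2x^{2b-4}\ud x.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~4 of XCW assumes $q=0$, in which case $\Psi=\nu_4-\nu_2^2$. Part~(2)
treats exactly the case in which $\Sigma_4$ then vanishes, namely constant
$|\eps_i|$. The two parts thus give the leading noise term in every case that
XCW consider. In part~(1), $r_4$ may be negative.
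\end{remark}

\section{Practical Aspects: Variances and Rates}\label{sec:practical}

\subsection{Asymptotic Variances}

All the expressions for $\Sigma_1$ and $\Sigma_3$ above agree with XCW. In
$\Sigma_2$, XCW print $\int_0^TV_t\ud\langle V,V\rangle_t$ in place of $Q_T$,
and the kernel $y^2/(3x)$ in place of $\chi(x,y)$. The two kernels agree only
at $x=y$, and
\[
Q_T-\int_0^TV_t\ud\langle V,V\rangle_t=\int_0^T(2\sigma_t^2f_t)^2\ud t
\]
is positive whenever leverage is present. For example, their Theorem~1 fails for
$\sigma=2+\sin W$ and $b\ge1/2$. For $b=1/2$, both corrections appear in
\citet[equations (2.3), (3.1) and (3.6)]{xcw2}.

\subsection{Convergence Rates of MSLE}

Suppose that $\Psi>0$, as for independent Gaussian noise. Since
$\int_c^1\phi=1$,
\[
\Av\bigl[x^{b-2}y^{-1}\bigr]
=\int_0^1\Bigl(\int_c^1\phi(x)x^{b-2}1_{\{x^{1-b}\ge s\}}\ud x\Bigr)^2\ud s>0.
\]
Hence $\Sigma_4>0$ for every weight profile, and in the setting of
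Theorem~\ref{thm:4}, MSLE is consistent if and only if $r_4>0$.

XCW recommend $a=5/9$ and $b=1/2$, where their Theorem~4 asserts an error of
order $n^{-1/9}$. At these values $r_4=-1/9$, so
\[
n^{-1/18}(\widehat L_n-L_T)\convst\MN(0,\Sigma_4),
\]
and $|\widehat L_n|\to\infty$ in probability. The printed theorem therefore
fails even for $X=W$, independent Gaussian noise and equal weights.

Finally, $2r_1+3r_2+r_4=1$. Thus $r\le1/6$ in Theorem~\ref{thm:4}(1), with
equality only at $a=2/3$ and $b=1/2$. The resulting rate $n^{-1/12}$ still
improves on the rate $n^{-1/14}$ that Theorem~\ref{thm:2} gives for SALE at
$a=5/7$ and $b=1/2$.

\section{Conclusion}

The limit theory of SALE and MSLE follows from a telescoping identity, the
overlap integral \eqref{eq:chi}, and the orthogonality of products of noise
variables. Treating all scales together shortens the proof. It also exposes the
squared-noise term, which determines when the original MSLE estimator is
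consistent and how its scales should be chosen.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}

\section{Technical Proofs}

\subsection{Preliminary Results}

\paragraph{Notation.}
Throughout, $n$ is large, and implied constants do not depend on $n$, scales,
indices or times. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ and
$|\cdot|_2$ for the Lebesgue $L^2$ norm of a deterministic kernel. Let
$M=|\Hs|$ and $H_*=\max\Hs$, and let $k,h,\ell$ be the values of
$k_H,h_H,\ell_H$ at $H_*$. Uniformly over $\Hs$,
\begin{equation}\label{eq:orders}
\begin{gathered}
k\sim\beta\alpha^{-b}n^{r_1},\qquad
\ell=kh\sim\beta\alpha^{1-b}Tn^{-r_2},\\
\ell_H/\ell=(H/H_*)^{1-b}+o(1),\qquad |w_H|\lesssim1/M.
\end{gathered}
\end{equation}
For a pair of scales, put $x=(H\vee H')/H_*$ and $y=(H\wedge H')/H_*$. In cases
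(F) and (S), set $\Av[F]=F(1,1)$. In all three cases,
$\sum_{H,H'}w_Hw_{H'}F(x,y)\to\Av[F]$ for $F$ continuous on $(0,1]^2$.

Put $\delta=2\ell$ and call $t$ \emph{interior} if $3\delta\le t\le T-3\delta$.
Each $t\in(0,T)$ is eventually interior, and \eqref{eq:bulk} holds whenever
$t_i$ is within $\delta$ of an interior time. Let $\F_t=\F_0$ for $t<0$.

\paragraph{Reduction.}
By the usual stopping argument, we may assume that $\mu,\mu',f,g,\sigma$ and
$1/\sigma$ are bounded. Girsanov's theorem then removes $\mu$ and replaces
$\mu'$ by $\mu'-f\mu/\sigma$. The density is positive and $\F$-measurable, so
the change of measure preserves both stable convergence and
Assumption~\ref{ass:noise}. Hence we assume
\[
\ud X=\sigma\ud W,\qquad
\ud V=\tilde\mu\ud t+\tilde f\ud W+\tilde g\ud B,\qquad
\tilde f=2\sigma f,\quad\tilde g=2\sigma g,
\]
with bounded c\`adl\`ag coefficients.

\paragraph{Quoted results.}
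We use the following three facts.
\begin{enumerate}[label=(\Alph*)]
\item \citep[special case of Theorem 2-1]{jacod}. Let $U,U'$ be progressively
measurable processes in $L^2(\mathbb P\otimes\mathrm dt)$ that depend on $n$,
and let $z\ge0$ be bounded and progressively measurable. Suppose that, for each
$s\le T$,
\[
\int_0^sU_t\ud t\convp0,\qquad\int_0^sU'_t\ud t\convp0,\qquad
\int_0^s(U_t^2+U_t'^2)\ud t\convp\int_0^sz_t\ud t.
\]
Then $\int_0^TU\ud W+\int_0^TU'\ud B\convst\MN(0,\int_0^Tz_t\ud t)$.
\item \citep[Theorem 2]{janson}. Let $Z_n$ be a sum of $N_n$ centered variables
bounded by $A_n$. Suppose that they are the vertices of a graph with degrees at
most $d_n\ge1$, in which disjoint vertex sets not joined by an edge are
independent. If $(N_n/d_n)^{1/p}d_nA_n/\|Z_n\|_2\to0$ for some integer $p\ge3$,
then $Z_n/\|Z_n\|_2$ converges in law to $\mathcal N(0,1)$.
\item \citep[Theorem 315]{hw}. For every $\epsilon>0$, the number of divisors
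of $m$ is $O(m^\epsilon)$.
\end{enumerate}

\begin{lemma}[Freezing]\label{lem:freeze}
Let $K_t(s)$ and $G_t(v,s)$, $v<s$, be deterministic kernels depending on $n$.
Suppose that they vanish unless their arguments lie in
$[t-\delta,t+\delta]\cap[0,T]$, and that $|K_t|_2+|G_t|_2\lesssim1$. Then
$\int K_t\ud X$, $\int K_t\ud V$ and $\iint G_t\ud X\ud X$ are bounded in $L^4$,
uniformly in $n$ and $t$. For almost every $t$, they differ by $o(1)$ in $L^2$
from
\[
\sigma_{t-\delta}\int K_t\ud W,\qquad
\tilde f_{t-\delta}\int K_t\ud W+\tilde g_{t-\delta}\int K_t\ud B,\qquad
\sigma_{t-\delta}^2\iint G_t\ud W\ud W.
\]
\end{lemma}

\begin{proof}
The drift of $V$ contributes $O(\sqrt\delta)$. The Burkholder--Davis--Gundy and
Minkowski inequalities give
$\|\int\varphi\ud W\|_4^2\lesssim\int\|\varphi_s\|_4^2\ud s$. Applying this once
or twice proves the $L^4$ bounds. For almost every $t$, the coefficients are
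almost surely continuous at $t$, so their oscillations on $[t-\delta,t+\delta]$
tend to zero in $L^4$. Replace them one at a time by their values at $t-\delta$,
using It\^o's isometry and H\"older's inequality.
\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
Let $Z^n,z^n$ be measurable processes such that $Z^n_t$ is
$\F_{t+\delta}$-measurable, $\|Z^n_t\|_2\lesssim1$ and $|z^n_t|\lesssim1$. If
$\|\E[Z^n_t|\F_{t-\delta}]-z^n_t\|_1\to0$ for almost every $t$, then
$\int_0^s(Z^n_t-z^n_t)\ud t\convp0$ for each $s\le T$.
\end{lemma}

\begin{proof}
The variables $Z^n_t-\E[Z^n_t|\F_{t-\delta}]$ are orthogonal at times more than
$2\delta$ apart, so their integral has second moment $O(\delta)$. The rest tends
to zero in $L^1$ by dominated convergence.
\end{proof}

A \emph{monomial} is a product of one, two or three factors of the form $\eps_i$
or $\eta_i$, $0\le i\le n$, whose indices are more than $2q$ apart. Its factors
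are independent, so its $L^2$ norm is bounded. Two monomials are \emph{matched}
if every index of each is within $q$ of an index of the other.

\begin{lemma}[Sums of monomials]\label{lem:monomial}
Let $Z_n=\sum_j\zeta_j\Pi_j$, with deterministic $\zeta_j$ and monomials
$\Pi_j$, repetitions allowed. Suppose that each $\Pi_j$ is matched with at most
$D$ members of the list.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E Z_n^2\lesssim D\sum_j\zeta_j^2$.
\item Suppose also that $D\sum_j\zeta_j^2\lesssim1$, that each index occurs in
at most $d_n$ of the $\Pi_j$, and that $d_n\max_j|\zeta_j|\lesssim n^{-\epsilon}$
for some $\epsilon>0$. If $\E Z_n^2\to s^2$, then $Z_n$ converges in law to
$\mathcal N(0,s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product of two unmatched monomials has a centered factor independent of
all the others, so its mean is zero. For matched pairs, use
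$2|\zeta_j\zeta_{j'}|\le\zeta_j^2+\zeta_{j'}^2$.

(b) Truncate each factor at level $\tau$ and recenter it, to obtain
$\Pi_j^\tau$ and $Z_n^\tau$. The factors are independent and have only two
possible laws, so $\sup_j\|\Pi_j-\Pi_j^\tau\|_2\to0$ as $\tau\to\infty$. The
proof of (a) applies to these differences and gives
$\sup_n\|Z_n-Z_n^\tau\|_2\to0$.

Fix $\tau$, and join two monomials if some index of one is within $q$ of some
index of the other. This graph has $O(nd_n)$ vertices and degrees $O(d_n)$. Along
any subsequence on which $\|Z_n^\tau\|_2$ converges, $Z_n^\tau$ is asymptotically
normal: trivially if the limit is zero, and otherwise by (B) with
$p>1/\epsilon$. Thus
$\E e^{\iu\lambda Z_n^\tau}-e^{-\lambda^2\|Z_n^\tau\|_2^2/2}\to0$. Now let
$\tau\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:telescope}}

The left side of \eqref{eq:telescope} does not change when $\nu$ is subtracted
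from $y$. The coefficient of $y_i$ in it is
\[
\Gamma_HZ_i=\sum_{j=2}^{k_H+1}1_{\{i-jH\in I_H\}}\Delta_HZ_{i-jH}
-\sum_{j=2}^{k_H+1}1_{\{i+jH\in I_H\}}\Delta_HZ_{i+jH},
\]
which vanishes unless $0\le i\le n-H$. Since $I_H$ is an interval, each sum runs
over consecutive $j$ and telescopes. In the range stated for \eqref{eq:bulk},
all the indicators equal one. \qed

\subsection{Proofs of Theorems~\ref{thm:1} and~\ref{thm:3}}

\paragraph{Step 1: An exact representation.}
By It\^o's formula,
\[
(\Delta_HX_i)^2=\int_{J_i}V_t\ud t+\xi_i,\qquad
\xi_i=2\iint_{v<s}1_{J_i}(v)1_{J_i}(s)\ud X_v\ud X_s.
\]
Let $\psi_i$ be the trapezoid that rises linearly from $0$ to $1$ on $J_i^-$,
equals $1$ between the windows, and falls linearly to $0$ on $J_i^+$.
Integration by parts gives
$\int_{J_i^+}V\ud t-\int_{J_i^-}V\ud t=\ell_H\int\psi_i\ud V$. Insert these
formulas in \eqref{eq:sale}, and apply \eqref{eq:telescope} with $y=\xi$:
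\[
S_H(X)=\frac1H\sum_{i\in I_H}\int1_{J_i}\ud X\int\psi_i\ud V
+\frac1{H\ell_H}\sum_i\xi_i\,\Gamma_HX_i.
\]
Expand the first sum by It\^o's product rule. In the second, the factors live on
disjoint intervals, so their products are triple iterated integrals. We obtain
\begin{equation}\label{eq:exact}
\widetilde L_n=\int_0^TK(t,t)\ud\langle X,V\rangle_t
+\int_0^T(A_t+C_t)\ud X_t+\int_0^TA'_t\ud V_t,
\end{equation}
where
\[
A_t=\int_0^tK(t,s)\ud V_s,\quad A'_t=\int_0^tK(s,t)\ud X_s,\quad
C_t=\iint_{v<s<t}G_t(v,s)\ud X_v\ud X_s.
\]
The kernels are
\begin{gather*}
K(s,t)=\sum_H\frac{w_H}H\sum_{i\in I_H}1_{J_i}(s)\psi_i(t),\qquad
G_t=\sum_Hw_HG_{H,t},\\
G_{H,t}(v,s)=\frac2{H\ell_H}\sum_i\bigl\{1_{\bar J_i^-}(v)1_{J_i}(s)1_{J_i}(t)
-1_{J_i}(v)1_{J_i}(s)1_{\bar J_i^+}(t)\bigr\},\quad v<s<t.
\end{gather*}

\paragraph{Step 2: The kernels.}
Each time lies in at most $H$ of the intervals $J_i$. Hence $K$ is bounded, and
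it vanishes for $|s-t|>\delta$. Likewise $|G_{H,t}|\lesssim1/\ell$, and
$G_{H,t}$ vanishes unless $t-v\le\delta$ and $s$ is within $h$ of $v$ or $t$.
For all $t$, therefore,
\begin{equation}\label{eq:crude}
|K(t,\cdot)|_2^2+|K(\cdot,t)|_2^2\lesssim\ell,\qquad
|G_t|_2^2\lesssim h/\ell=1/k.
\end{equation}

Now let $t$ be interior, so that $K(t,t)=1$. For $s\in J_i$, the trapezoid
$\psi_i$ is uniformly within $2/k_H$ of the triangle $(1-|\cdot-s|/\ell_H)_+$.
So, for $t-\delta\le s\le t$, both $K(s,t)$ and $K(t,s)$ equal
$\kappa(t-s)+O(1/k)$, where $\kappa(s)=\sum_Hw_H(1-s/\ell_H)_+$ for $s\ge0$. By
\eqref{eq:chi},
\begin{equation}\label{eq:kappa}
|\kappa|_2^2/\ell=\sum_{H,H'}w_Hw_{H'}\,\chi(\ell_H/\ell,\ell_{H'}/\ell)
\to\Av\bigl[\chi(x^{1-b},y^{1-b})\bigr].
\end{equation}

Next let $\Lambda_H(s,t)=H^{-1}\sum_i1_{J_i}(s)1_{J_i}(t)$. This equals
$(1-j/H)_+$ when the sampling intervals containing $s$ and $t$ are $j$ steps
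apart. If $2h<t-v\le\ell_H$, then $t\in J_i$ implies $v\in J_i^-$, and
$v\in J_i$ implies $t\in J_i^+$. In this range,
\[
G_{H,t}(v,s)=\frac2{\ell_H}\{\Lambda_H(s,t)-\Lambda_H(v,s)\},
\qquad\Lambda_H(s,t)\Lambda_{H'}(v,s)=0\quad(H'\in\Hs).
\]
If $t-v\ge\ell_H+2h$, then $G_{H,t}(v,s)=0$. The remaining values of $v$ form a
set of length $O(h)$, and contribute $O(h^2/\ell^2)=O(k^{-2})$ to any inner
product of these kernels.

Let $\varsigma(t)$ be $t$ minus the midpoint of its sampling interval, and put
\[
\omega_{HH'}=\frac{\Delta_n}2\sum_{j\in\mathbb Z}
\Bigl(1-\frac{|j|}H\Bigr)_+\Bigl(1-\frac{|j|}{H'}\Bigr)_+ .
\]
The integral of $(\Lambda_H\Lambda_{H'})(s,t)$ over $s<t$ is
$\omega_{HH'}+\varsigma(t)$, and that of $(\Lambda_H\Lambda_{H'})(v,s)$ over
$s>v$ is $\omega_{HH'}-\varsigma(v)$. The sawtooth $\varsigma$ has period
$\Delta_n$ and mean zero. Integrating over $v$ therefore gives
\[
\iint G_{H,t}\,G_{H',t}\ud s\ud v
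=\frac{8\omega_{HH'}+4\varsigma(t)}{\ell_H\vee\ell_{H'}}+O(k^{-2}).
\]
In cases (S) and (M), $\omega_{HH'}/h=\chi(x,y)+o(1)$ by Riemann summation, and
$\varsigma=o(h)$. In case (F), $\omega_{HH}/h=\frac13+\frac1{6H^2}$. Hence
\begin{equation}\label{eq:G}
k|G_t|_2^2=o(1)+
\begin{cases}
8\Av[x^{b-1}\chi(x,y)]&\text{in cases (S) and (M)},\\[2pt]
\frac83+\frac4{3H^2}+4\varsigma(t)/h&\text{in case (F)}.
\end{cases}
\end{equation}
The function $\varsigma/h$ is bounded, has mean zero and has vanishing period.
Its integral against any fixed integrable function thus tends to zero.

\paragraph{Step 3: The limit.}
Let $r=r_1\wedge r_2$ and $u_n=n^{r/2}$. By \eqref{eq:orders},
\begin{equation}\label{eq:norming}
u_n^2/k\to\alpha^b\beta^{-1}1_{\{r_1=r\}},\qquad
u_n^2\ell\to\alpha^{1-b}\beta T\,1_{\{r_2=r\}}.
\end{equation}
The first term of \eqref{eq:exact} is $L_T+O(\ell)$, and $u_n\ell\to0$. Hence
\[
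u_n(\widetilde L_n-L_T)
=\int_0^TU\ud W+\int_0^TU'\ud B+\int_0^TU''\ud t+o(1),
\]
with $U=u_n\{\sigma(A+C)+\tilde fA'\}$, $U'=u_n\tilde gA'$ and
$U''=u_n\tilde\mu A'$. By \eqref{eq:crude} and Lemma~\ref{lem:freeze}, these
processes are bounded in $L^4$. Moreover, for almost every $t$ and up to $o(1)$
in $L^2$,
\[
U_t=2\sigma\tilde fN_1+\sigma\tilde gN_2+\sigma^3N_3,\qquad
U'_t=\sigma\tilde gN_1,\qquad U''_t=\sigma\tilde\mu N_1.
\]
Here the coefficients are evaluated at $t-\delta$, and
\[
N_1=u_n\int_{t-\delta}^t\kappa(t-s)\ud W_s,\quad
N_2=u_n\int_{t-\delta}^t\kappa(t-s)\ud B_s,\quad
N_3=u_n\iint G_t\ud W\ud W.
\]
These three variables are centered, mutually orthogonal and independent of
$\F_{t-\delta}$. Lemma~\ref{lem:average} with $z^n=0$ shows that the time
integrals of $U$, $U'$ and $U''$ tend to zero. The same lemma applies to
$U^2+U'^2$ with
\[
z^n_t=u_n^2|G_t|_2^2\,\sigma_t^6
+2u_n^2|\kappa|_2^2\,\sigma_t^2(2\tilde f_t^2+\tilde g_t^2).
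\]
Note that $\sigma^2(2\tilde f^2+\tilde g^2)$ is the integrand of $Q_T$, and that
$\chi(1,1)=1/3$. By \eqref{eq:crude}--\eqref{eq:norming}, $\int_0^sz^n_t\ud t$
converges to $\Sigma_11_{\{r_1=r\}}+\Sigma_21_{\{r_2=r\}}$ with the time
integrals taken over $[0,s]$. Result (A) completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:2} and~\ref{thm:4}}

\paragraph{Step 1: Four noise terms.}
Take $n$ so large that all scales exceed $2q$. Put $\theta_H=w_H/(H\ell_H)$,
$\theta=1/(H_*\ell)$ and $\rho=n\theta^2$. Then $|\theta_H|\lesssim\theta/M$,
and
\begin{equation}\label{eq:rho}
\rho\sim\frac{n^{3-4a-2r_1}}{\alpha^{4-2b}\beta^2T^2},\qquad
\frac\rho M\asymp n^{-r_3},\qquad
\rho\ell\sim\frac{n^{-r_4}}{\alpha^{3-b}\beta T}.
\end{equation}
Apply \eqref{eq:telescope} to $S_H(Y)$ with $\nu=2\nu_2$, and to $S_H(X)$ with
$\nu=0$. Expanding the square gives
$\widehat L_n-\widetilde L_n=R_1+R_2+R_3+R_4$, where
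\begin{align*}
R_1&=\sum_{H,i}\theta_H\bigl\{2\Delta_HX_i\,\Gamma_HX_i\,\Delta_H\eps_i
+(\Delta_HX_i)^2\,\Gamma_H\eps_i\bigr\},\\
R_2&=\sum_{H,i}\theta_H\bigl\{2\Delta_HX_i\,\Delta_H\eps_i\,\Gamma_H\eps_i
-2\Gamma_HX_i\,\eps_i\eps_{i+H}\bigr\},\\
R_3&=\sum_{H,i}\theta_H(\eta_i+\eta_{i+H}-2\eps_i\eps_{i+H})\,\Gamma_H\eps_i,\\
R_4&=\sum_{H,i}\theta_H(\eta_i+\eta_{i+H})\,\Gamma_HX_i.
\end{align*}
By Proposition~\ref{prop:telescope}, each summand is a combination of $O(1)$
monomials with $\F$-measurable coefficients. We apply
Lemma~\ref{lem:monomial}(a) conditionally on $\F$, using
$\|\Delta_HX_i\|_4^2\lesssim h$ and $\|\Gamma_HX_i\|_4^2\lesssim\ell$.

For $R_1$ and $R_4$, treat one scale at a time. The monomials in
$\Delta_H\eps_i$ and in $\eta_i+\eta_{i+H}$ have $D\lesssim1$. Those in
$\Gamma_H\eps_i$ have $D\lesssim k$, because their indices are $i+jH$ with
$|j|\le k_H+2$. Since $kh^2=h\ell$, Minkowski's inequality over the scales gives
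\begin{equation}\label{eq:R14}
\E R_1^2\lesssim\rho h\ell,\qquad\E R_4^2\lesssim\rho\ell.
\end{equation}

For $R_2$ and $R_3$, treat all scales together. A monomial from the summand
$(H,i)$ has at least two indices. They are congruent modulo $H$, and one of them
is $i$ or $i+H$. Suppose that it is matched with a given monomial, two of whose
indices are $p<p'$. Then $H$ divides one of the $4q+1$ positive integers within
$2q$ of $p'-p$, and for each such $H$ there are $O(1)$ choices of $i$. By (C),
$D\le n^{o(1)}$. There are $O(nM)$ monomials, so
\begin{equation}\label{eq:R23}
\E R_2^2\le n^{o(1)}\ell\rho/M,\qquad\E R_3^2\le n^{o(1)}\rho/M.
\end{equation}

\paragraph{Step 2: Only one term survives.}
Let $u_n=n^{r/2}$, with $r$ as in the statement being proved. In case (M), the
identity $r_3=2r_4+1-a$ and the hypothesis $r_3>0$ imply $r_4<r_3$. Thus
$r\le r_1\wedge r_2\wedge r_3$ in every case, and
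$u_n^2(1/k+\rho/M)\lesssim1$. Since $M\le H_*$,
\[
\rho h\ell=\Bigl(T\ell\cdot\frac1k\cdot\frac\rho{H_*}\Bigr)^{1/2}
\lesssim\sqrt\ell\,\Bigl(\frac1k+\frac\rho M\Bigr).
\]
As $\ell\asymp n^{-r_2}$ with $r_2>0$, \eqref{eq:R14} and \eqref{eq:R23} show
that $u_nR_1$ and $u_nR_2$ tend to zero in $L^2$. One further term disappears in
each case.
\begin{itemize}
\item In Theorem~\ref{thm:2}, $M=1$, so $u_n^2\E R_4^2\lesssim\ell\to0$.
\item In Theorem~\ref{thm:4}(1), $r\le r_4<r_3$, so $u_n^2\E R_3^2\to0$.
\item In Theorem~\ref{thm:4}(2), $\eta_i=0$ almost surely, so $R_4=0$.
\end{itemize}
It suffices to show that the surviving term $R_j$ satisfies
\begin{equation}\label{eq:goal}
\E\bigl[\exp(\iu\lambda n^{r_j/2}R_j)\,\big|\,\F\bigr]
\convp\exp(-\lambda^2\Sigma_j/2)\qquad\text{for all real }\lambda.
\end{equation}
Indeed, $\widetilde L_n-L_T$ is $\F$-measurable, so conditioning on $\F$ then
gives
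\[
\E\bigl[\Xi\,e^{\iu\lambda u_n(\widehat L_n-L_T)}\bigr]
=\E\bigl[\Xi\,e^{-\lambda^2\Sigma_j1_{\{r_j=r\}}/2}\,
e^{\iu\lambda u_n(\widetilde L_n-L_T)}\bigr]+o(1),
\]
and Theorem~\ref{thm:1} or~\ref{thm:3} yields the stated limit.

\paragraph{Step 3: The term $R_4$, for Theorem~\ref{thm:4}(1).}
Write $R_4=\sum_{i=0}^n\zeta_i\eta_i$, where
\[
\zeta_i=\sum_H\theta_H(\Gamma_HX_i+\Gamma_HX_{i-H})=\int F_i\ud X.
\]
Let $t\in[t_i,t_{i+1})$ and $|j|\le q$. The deterministic kernel $F_{i+j}$ is
$O(\theta)$ and is supported within $\delta$ of $t$. For interior $t$,
\eqref{eq:bulk} shows that it is within $O(\theta\sqrt h)$ in $L^2$ of
$F(t-\cdot)$, where
\[
F(s)=2\operatorname{sgn}(s)\sum_H\theta_H1_{\{|s|\le\ell_H\}}.
\]
This is because the contribution of each scale is altered only on a set of
length $O(h)$. Furthermore,
\[
\frac{|F|_2^2}{\theta^2\ell}
=\frac8{\theta^2\ell}\sum_{H,H'}\theta_H\theta_{H'}(\ell_H\wedge\ell_{H'})
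\to8\Av\bigl[x^{b-2}y^{-1}\bigr].
\]
Apply Lemmas~\ref{lem:freeze} and~\ref{lem:average} to
$Z^n_t=\zeta_i\zeta_{i+j}/(\theta^2\ell)$, $t\in[t_i,t_{i+1})$. Since
$\theta^2/\Delta_n=\rho/T$, they give
\begin{equation}\label{eq:lln}
\frac1{\rho\ell}\sum_i\zeta_i\zeta_{i+j}\convp
\frac8T\Av\bigl[x^{b-2}y^{-1}\bigr]\int_0^T\sigma_t^2\ud t,\qquad|j|\le q.
\end{equation}
By \eqref{eq:rho}, it follows that
\[
n^{r_4}\var(R_4|\F)
=n^{r_4}\sum_{|j|\le q}\gamma_4(j)\sum_i\zeta_i\zeta_{i+j}\convp\Sigma_4.
\]
Also $\E\sum_i(n^{r_4/2}\zeta_i)^4\lesssim1/n$, so
$n^{1/5}\max_i|n^{r_4/2}\zeta_i|\convp0$. Every subsequence has a further
subsequence along which this limit and \eqref{eq:lln} hold almost surely. Along
it, Lemma~\ref{lem:monomial}(b) applies conditionally on $\F$, with $D=2q+1$ and
$d_n=1$. This proves \eqref{eq:goal} for $R_4$.

\paragraph{Step 4: The term $R_3$, for Theorems~\ref{thm:2} and~\ref{thm:4}(2).}
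At scale $H$, summing over $0\le i\le n-(k_H+2)H$, define
\[
P_m=\sum_i(\eps_i\eta_{i+mH}+\eta_i\eps_{i+mH}),\qquad
P_{m,m'}=\sum_i\eps_i\,\eps_{i+mH}\,\eps_{i+(m+m')H}.
\]
Insert \eqref{eq:bulk} in $R_3$ and shift the summation indices. This gives
$R_3=\sum_H\theta_HP^{(H)}+R_3'$, where
\[
P^{(H)}=P_1+P_2-P_{k_H+1}-P_{k_H+2}-4P_{1,1}+2P_{k_H+1,1}+2P_{1,k_H+1}.
\]
The remainder $R_3'$ consists of $O(kH_*)=O(n\ell)$ monomials per scale, from
the two ends of the sample. The count leading to \eqref{eq:R23} applies to them,
so $\E R_3'^2\le n^{o(1)}\ell\rho/M=o(n^{-r_3})$.

Matched monomials have equally many factors, and their corresponding gaps differ
by at most $2q<H$. Hence no two of the seven sums in $P^{(H)}$ contain matched
monomials. Within one sum, matched monomials are offset by some $|j|\le q$, and
the mean of their product factors over the pairs of nearby indices. Uniformly in
$H$, therefore,
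\[
\frac{\E P_m^2}n\to2\sum_{|j|\le q}
\{\gamma_2(j)\gamma_4(j)+\gamma_3(j)\gamma_3(-j)\},\qquad
\frac{\E P_{m,m'}^2}n\to\sum_{|j|\le q}\gamma_2(j)^3.
\]
There are four sums of the first kind, and $4^2+2^2+2^2=24$. Thus
$\var P^{(H)}/n\to\Phi$.

In Theorem~\ref{thm:2} there is only one scale, and $n\theta_H^2=\rho$. In
Theorem~\ref{thm:4}(2) only the triples remain, and $\Phi=24\nu_2^3$. The
smaller gap of a triple is its scale and $q=0$, so different scales contain no
matched monomials. In that case,
\[
n\sum_H\theta_H^2\sim\frac\rho{H_*}\int_c^1\phi(x)^2x^{2b-4}\ud x.
\]
In both cases, \eqref{eq:rho} shows that the variance of
$n^{r_3/2}\sum_H\theta_HP^{(H)}$ tends to $\Sigma_3$. This sum has $O(nM)$
monomials with coefficients $O((nM)^{-1/2})$, and it has $D\lesssim1$ and
$d_n\lesssim M$. Since $M(nM)^{-1/2}\lesssim n^{-(1-a)/2}$,
Lemma~\ref{lem:monomial}(b) applies. As $R_3$ is independent of $\F$, this
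proves \eqref{eq:goal} for $R_3$ and completes the proof. \qed

\end{document}
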